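# On Multiuser Gain and the Failure of Uplink-Downlink Duality in the Gaussian Interfering Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic models suggest that the Gaussian interfering multiple access channel (G-IMAC) and its reciprocal, the interfering broadcast channel (G-IBC), offer the same multiuser gain. We show that this can fail at the level of generalized degrees of freedom (GDoF), and that neither direction dominates. We consider two cells with two users each, single antennas and real constant gains. We assume that the cross ratio of the gains is the same reduced fraction $p/q<1$ in both cells, with $q$ large. Under weak interference with cross-link exponents summing to $\alpha\in(0,1]$, the uplink falls short of $2-\alpha/2$ by $(1/4+o(1))\alpha/\log q$. The downlink falls short by at least $(5/16-o(1))\alpha/\log q$, so the uplink is better. When all links are equally strong, the uplink falls short of $4/3$ by $(2/9+o(1))/\log q$. If $q\le4p$ and one further invariant of the gains is transcendental, the downlink falls short by only $O(1/\log^2q)$, so the downlink is better. In both cases the two sum capacities differ by a positive multiple of $\log\mathrm{SNR}$.

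## I. Introduction

A Gaussian multiple access channel and its reciprocal broadcast channel have the same capacity region under a sum power constraint [3], [4]. This duality is often carried over to networks with interference, and there is good evidence for doing so. It holds within a constant gap for the many-to-one and one-to-many interference channels [5], and for two-user interference channels with conferencing [6]. It holds for beamforming and zero-forcing schemes [7], and it has been used to convert cellular alignment schemes from one direction to the other [8]. Whether the duality of linear schemes has an information-theoretic counterpart was asked, in the topological setting, in [9]. For wired networks with network coding, reversal is known to fail [10].

The simplest cellular model with multiuser gain from alignment is the two-cell G-IMAC [19]. Fritschek and Wunder [1] approximated its sum capacity within a constant gap, outside an outage set of gains, using the methods of [16]. Under weak interference, a second user in each cell halves the cost of the interference. This requires their *shift-property*: the two users must have different ratios of direct to cross gain. In the linear deterministic model they obtained the same GDoF curve for the uplink and the downlink [1], and a duality relation under very weak interference [2].

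We ask whether the multiuser gain of the Gaussian channel is also independent of the direction of transmission. The place to look is the set of gains with a rational cross ratio, where alignment is imperfect and degrees of freedom can be lost [11]. The layered lattice scheme of [1] pays up to 2.5 bits for each of its layers. If such a price is unavoidable, duality requires it to be the same in both directions.

### A. Contributions

We show that the price is unavoidable and that it depends on the direction. Let both cells have cross ratio $p/q$ with $q$ large, and call $\log q$ bit-levels a layer.

Under weak interference, the uplink pays $1/4+o(1)$ bit per layer of interference. The downlink pays between $5/16-o(1)$ and $0.345+o(1)$ bit. The downlink converse allows arbitrary codes, including Marton coding.

When all links are equally strong, the uplink still pays a constant number of bits per layer, which we determine asymptotically. A base station can avoid almost all of this by encoding its two messages jointly with the Chinese remainder theorem. We prove this when $q\le4p$ and a further invariant of the gains is transcendental, and also for an explicit network with integer gains.

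The closest earlier converses are those of Etkin and Ordentlich [11] and of Wu, Shamai and Verdú [12]. The latter proved an entropy version of Bukh's bound on sums of dilates [13]. Its constant is too large to separate the two directions under weak interference. We therefore prove the version we need, adapting the compression argument of Gowers, Green, Manners and Tao [14]. Our passage from finite alphabets to the Gaussian channel is a randomized form of real interference alignment [15], in the spirit of [12]. The Chinese remainder theorem has been used for broadcasting in other settings, for example in [21].

### B. Organization

Section II gives the model and Section III the results. Section IV treats the uplink and Section V the downlink. Section VI works out an example. The appendices prove the technical lemmas.

## II. System Model

### A. Notation

Logarithms are to base two, and $\lfloor\cdot\rfloor$ acts on vectors coordinatewise. Cells are indexed by $i\in\{1,2\}$, the other cell is $j=3-i$, and users are indexed by $k\in\{1,2\}$.

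For finitely supported random vectors, put
$$[U]_B:=H(B+U)-H(B),\qquad \varrho(X,Y):=\tfrac12\big([X]_Y+[Y]_X\big).$$
These depend only on the two laws, and the sums are formed from independent copies. We write $X^{*r}$ for a sum of $r$ independent copies of $X$. The quantity $\varrho(X,Y)$ is the entropic Ruzsa distance between $X$ and $-Y$ [18].

### B. The Gaussian IMAC and Its Reciprocal

As in [1], each gain is the product of a coarse and a fine gain. Direct links have coarse gain $2^n$. The links between the users of cell $i$ and base station $j$ have coarse gain $2^{m_i}$, where $m_i=\lfloor\alpha_in\rfloor$ and $\alpha_i\ge0$. The fine gains $h_{ik},g_{ik}>0$ are fixed and known to all nodes. The uplink and the downlink are
$$y^i=2^n\sum_kh_{ik}x_{ik}+2^{m_j}\sum_kg_{jk}x_{jk}+z^i,$$
$$y_{ik}=2^nh_{ik}x^i+2^{m_i}g_{ik}x^j+z_{ik}.$$
The noises are independent standard Gaussians, and each input has unit average power. There is one independent message $W_{ik}$ for each user.

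Let $C_\uparrow(n)$ and $C_\downarrow(n)$ be the sum capacities. The sum GDoF $d_\uparrow$ and $d_\downarrow$ are the limits of $C_\uparrow(n)/n$ and $C_\downarrow(n)/n$. We do not need these limits to exist: all lower bounds hold for the lower limit and all upper bounds for the upper limit.

### C. Rational Cross Ratios

The cross ratio of cell $i$ is $g_{i1}h_{i2}/(g_{i2}h_{i1})$. The shift-property says that it is not 1. **Throughout, both cross ratios equal $p/q$, with coprime integers $1\le p<q$.** We put
$$t_1=p,\qquad t_2=q,\qquad L=\log q.$$
Then $g_{ik}=\kappa_it_kh_{ik}$ for some $\kappa_1,\kappa_2>0$. The product $\kappa:=\kappa_1\kappa_2$ is unchanged by rescaling inputs and outputs.

Substitute $h_{i1}x_{i1}=qv_{i1}$ and $h_{i2}x_{i2}=pv_{i2}$ in the uplink, and divide $y_{ik}$ by $h_{ik}$ in the downlink. This gives
$$y^i=2^n(qv_{i1}+pv_{i2})+2^{m_j}\kappa_jpq\,(v_{j1}+v_{j2})+z^i,\tag{1}$$
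$$y_{ik}=2^nx^i+2^{m_i}\kappa_it_k\,x^j+z_{ik}.\tag{2}$$
Powers and noise variances change by constant factors. Our proofs are valid for any fixed values of them, so the results also hold under a sum power constraint.

## III. Main Result

The limit $n\to\infty$ is always taken first. Terms $o(1)$ refer to $q\to\infty$ and are uniform in all other parameters. The letter $C$ denotes an absolute constant.

### A. Weak Interference

The weak interference regime is $\alpha_1+\alpha_2\le1$. Here the sum capacity approximation of [1] corresponds to $2-(\alpha_1+\alpha_2)/2$ GDoF.

**Theorem 1.** *Let $\alpha:=\alpha_1+\alpha_2\in(0,1]$. Then*
$$d_\uparrow=2-\frac\alpha2-\Big(\frac14+o(1)\Big)\frac\alpha L,$$
$$2-\frac\alpha2-\big(c_0+o(1)\big)\frac\alpha L\ \le\ d_\downarrow\ \le\ 2-\frac\alpha2-\Big(\frac5{16}-o(1)\Big)\frac\alpha L,$$
*where $c_0=(3\log3-2)/8=0.344\ldots$*

The two interference signals span $\alpha n/L$ layers in total, so the constants are prices in bits per layer. The interval $[5/16,c_0]$ lies strictly above $1/4$.

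### B. Links of Equal Strength

For $\alpha_1=\alpha_2=1$, the GDoF are the ordinary degrees of freedom (DoF) of a fixed network. The approximation of [1] corresponds to $4/3$.

**Theorem 2.** *Let $\alpha_1=\alpha_2=1$.*

*(a) The uplink satisfies*
$$d_\uparrow=\frac43-\frac{2/9+o(1)}L.$$

*(b) If $\kappa=1$, then*
$$d_\downarrow\ge\frac{2\log(pq)}{\log(pq(q+1))}.$$

*(c) If $\kappa$ is transcendental and $16\le q\le4p$, then*
$$d_\downarrow\ge\frac43-C\Big(\frac1{qL}+\frac{\log(q/p)}{L^2}\Big).$$

*(d) For every $\kappa$, we have $d_\downarrow\le\frac43-q^{-C}$.*

For $p=q-1$ and $\kappa$ as in (b) or (c), the downlink loss is thus polynomially small in $q$. The uplink loss is of order $1/\log q$.

### C. Failure of Duality in Both Directions

**Corollary 1.** *There is an absolute constant $q_0$ with the following property. If $q_0\le q\le4p$ and $\kappa$ is transcendental, then the same fine gains give*
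$$d_\uparrow>d_\downarrow\quad\text{for }0<\alpha_1+\alpha_2\le1,\qquad\qquad d_\uparrow<d_\downarrow\quad\text{for }\alpha_1=\alpha_2=1.$$

This follows at once from Theorem 1 and Theorem 2(a), (c). The condition $q\le4p$ is automatic when the fine gains lie in $(1,2]$, as in [1]. Multiplying all cross gains by a common factor preserves $p/q$, and all but countably many factors make $\kappa$ transcendental.

## IV. Analysis of the G-IMAC

### A. Achievable Schemes

All our schemes transmit blocks of discrete symbols in a single channel use, along random real directions. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $V_1,\dots,V_s$ be finitely supported real random variables. Let $1\ge e_1\ge\dots\ge e_s\ge0$ and $r_l\ge0$ satisfy*
$$\sum_{l'\ge l}r_{l'}H(V_{l'})\le e_l\qquad\text{for all }l.$$
*Fix $\varepsilon\in(0,1)$. Let $\mathbf V_l$ consist of $\lfloor(1-\varepsilon)r_ln\rfloor$ i.i.d. copies of $V_l$. Let the vectors $\xi_l$ have i.i.d. entries uniform on $[0,1/n]$, independent of each other and of all the $\mathbf V_l$. Suppose that*
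$$y=\sum_l2^{e_ln+O(1)}\langle\xi_l,\mathbf V_l\rangle+z',\qquad \mathbb E\,z'^2=O(1),$$
*where the gains are known and $z'$ is otherwise arbitrary. Then all the $\mathbf V_l$ can be recovered from $y$ and the $\xi_l$ with error probability tending to zero.*

We call $e_l$ the *exponent* and $r_lH(V_l)$ the *load* of block $l$. The inner products are bounded, so a constant factor meets the power constraint.

To obtain rates, fix directions for which all receivers succeed with probability tending to one. By Fano's inequality, a decodable function of a transmitter's symbols is conveyed with its full entropy, up to $o(n)$. An outer random code achieves the resulting mutual information, treating the other cell as noise. In the uplink we use the sum rate of the multiple access channel in each cell. Finally we let $\varepsilon\to0$.

*The symbols.* Put $\nu=q/L$ and $\Lambda=\frac12\log(2\pi e\nu^2)=L-O(\log L)$. For $a\in\{1,2\}$, let $\zeta_a$ be Gaussian with mean $q/4$ and variance $a\nu^2$, conditioned on $[0,q/2)$. Put $G_a=\lfloor\zeta_a\rfloor$.

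We have $H(G_a)\ge h(\zeta_a)$ and $\operatorname{Var}G_a\le(\sqrt a\,\nu+1)^2$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. For independent summands this gives
$$H(G_a)=\Lambda+\tfrac12\log a+o(1),\qquad H(G_a+G_1')\le\Lambda+\tfrac12\log(a+1)+o(1).\tag{3}$$

For the uplink, let $X,Y$ be independent copies of $G_1$, and put $V=qX+pY$ and $S=X+Y$. The residue of $V$ modulo $q$ determines $Y$, so $H(V)=2H(X)$. By (3),
$$\eta:=\frac{H(S)}{H(V)}\le\frac12+\frac{1/4+o(1)}L,\qquad\eta\le1.\tag{4}$$

*Weak interference.* With $\mathbf P_i$ a block of fair bits, cell $i$ sends
$$v_{i1}=\langle\xi_i,\mathbf X_i\rangle+2^{-m_i}\langle\xi_i',\mathbf P_i\rangle,\qquad v_{i2}=\langle\xi_i,\mathbf Y_i\rangle.$$
The block $\mathbf P_j$ reaches base station $i$ at noise level. We choose the block lengths so that base station $i$ sees the following.

| Block | Exponent | Load |
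|---|---|---|
| $q\mathbf X_i+p\mathbf Y_i$ | $1$ | $\alpha_i$ |
| $\mathbf P_i$ | $1-\alpha_i$ | $1-\alpha_i-\eta\alpha_j$ |
| $\mathbf X_j+\mathbf Y_j$ | $\alpha_j$ | $\eta\alpha_j$ |

Lemma 1 applies, and cell $i$ obtains $1-\eta\alpha_j$. Hence $d_\uparrow\ge2-\eta\alpha$.

*Equal strength.* Omit the blocks $\mathbf P_i$. Each base station sees two blocks of exponent 1, to which we give the loads $1/(1+\eta)$ and $\eta/(1+\eta)$. Hence $d_\uparrow\ge2/(1+\eta)$.

With (4), these are the uplink lower bounds of Theorems 1 and 2(a).

### B. Upper Bounds

Consider reliable codes of large block length $N$. The constants in $O(N)$ may depend on the fine gains, but not on $n$ or $N$. The following rounding lemma is proved in Appendix A.

**Lemma 2.** *(a) If $U\in\mathbb Z^N$ and $\mathbb E\|U\|^2=O(NK^2)$ with $K\ge1$, then $H(U)\le N\log K+O(N)$.*

*(b) Let $y$ be a channel output, and let $U\in\mathbb Z^N$ be a function of the messages with $\mathbb E\|y-U\|^2=O(N)$. Then $I(W;y)=I(W;U)+O(N)$ for every subset $W$ of the messages.*

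We also need some standard facts about sums. Part (a) below goes back to [20]. Part (b) is the data processing step in information-theoretic proofs of the entropy power inequality [17].

**Lemma 3.** *(a) For independent summands,*
$$[U]_{B+B'}\le[U]_B,\qquad[U+U']_B\le[U]_B+[U']_B,\qquad[U]_B\le[U]_F+[F]_B.$$
*In particular, $r\mapsto H(X^{*r})$ is concave and $\varrho$ obeys the triangle inequality.*

*(b) Let $U_1,\dots,U_r$ be arbitrarily dependent. Let $B_1,\dots,B_r$ be independent of each other and of $(U_l)_l$. Then*
$$\Big[\sum_lU_l\Big]_{\sum_lB_l}\le\sum_l[U_l]_{B_l}.$$

*Proof.* Since $[U]_B=I(U;B+U)$, the first inequality is data processing. The second follows from $[U+U']_B=[U]_B+[U']_{B+U}$. The third follows from $[U]_B\le[U+F]_B=[F]_B+[U]_{B+F}$.

In (b), data processing bounds the left side by
$$I\big((U_l)_l;(B_l+U_l)_l\big)=H\big((B_l+U_l)_l\big)-\sum_lH(B_l),$$
and subadditivity of entropy finishes the proof. ∎

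Define
$$\sigma(X):=\varrho(X,X),\qquad\delta(X):=\varrho(pX,qX)=H(pX+qX')-H(X).$$
Both are unchanged by scaling $X$. The triangle inequality gives
$$\sigma(X)\le2\varrho(X,Y),\qquad\delta(X)\le\delta(Y)+2\varrho(X,Y).\tag{5}$$
Let $c=c(p,q)$ be the least constant such that
$$\delta(X)\le c\,\varrho(X,Y)\tag{6}$$
for all finitely supported $X,Y$ in any $\mathbb R^N$. Taking $X$ and $Y$ to be fair bits shows $c\ge1$. The next lemma is proved in Appendix B.

**Lemma 4.** *For every integer $s\ge1$,*
$$c\le\max\Big\{17s\,2^{4s},\ \ 3+\Big(\frac Ls+1\Big)(2s+6)\Big(1+\frac1s\Big)\Big\}.$$
*In particular, $c\le\max\{272,\,16L+19\}$ and $c\le(2+o(1))L$.*

Let $X,Y$ be independent, and put $V=qX+pY$ and $S=X+Y$. Then
$$H(V)-H(S)=\varrho(qX,pY)-\varrho(X,Y)\le\delta(X)\le c\,\varrho(X,Y)\le c\big(H(S)-\tfrac12H(V)\big).$$
The first inequality is the triangle inequality through $pX$. The last uses $H(V)\le H(X)+H(Y)$. Rearranging,
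$$H(S)\ge\beta H(V),\qquad\beta:=\frac12+\frac1{2c+2}\ \ge\ \frac12+\frac{1/4-o(1)}L.\tag{7}$$

We apply this to the codewords of (1). Put $X_i=\lfloor2^{m_i}v_{i1}\rfloor$ and $Y_i=\lfloor2^{m_i}v_{i2}\rfloor$, and form $V_i,S_i$ as above. Let $\tilde y^i$ be the rounded noiseless output. Let $W_i$ be the message pair of cell $i$, and $R_i$ its rate.

Given $W_i$, the output $\tilde y^i$ determines $S_j$ up to a bounded error in each coordinate. Fano's inequality and Lemma 2 therefore give
$$NR_i\le H(\tilde y^i)-H(S_j)+O(N).\tag{8}$$

*Weak interference.* Since $m_j\le n-m_i$, the vector $\tilde y^i-2^{n-m_i}V_i$ has second moment $O(N4^{n-m_i})$. Thus
$$H(\tilde y^i)\le H(V_i)+N(n-m_i)+O(N).$$
Moreover, $H(V_i)-H(S_i)\le(1-\beta)H(V_i)\le(1-\beta)Nm_i+O(N)$. Adding (8) over both cells gives
$$d_\uparrow\le2-\beta\alpha.$$

*Equal strength.* Here $H(\tilde y^i)\le Nn+O(N)$. Also,
$$NR_j\le H(\tilde y^j\mid W_i)+O(N)\le H(V_j)+O(N).$$
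By (7) and (8), $R_i+\beta R_j\le n+O(1)$. Adding over $i$ gives
$$d_\uparrow\le\frac2{1+\beta}.\tag{9}$$

This proves the uplink statements of Theorems 1 and 2. ∎

## V. Analysis of the G-IBC

### A. Achievable Schemes

*Weak interference.* Let $Y_1,Y_2$ be copies of $G_1$ and let $A$ be a copy of $G_2$, all independent. Put $B=qY_1+pY_2$. Then
$$B+pA=qY_1+p(Y_2+A),\qquad B+qA=pY_2+q(Y_1+A).$$
All three variables lie in $[0,q/2)$. Reducing modulo $q$ shows that $B+t_kA$ determines $Y_k$. Both combinations have entropy $Q:=H(Y_1)+H(Y_1+A)$.

With $\mathbf P_i$ a block of fair bits, base station $i$ sends
$$x^i=\kappa_j^{-1}\langle\xi_j,\mathbf A_j\rangle+2^{-m_j}\langle\xi_i',\mathbf P_i\rangle+2^{m_i-n}\langle\xi_i,\mathbf B_i\rangle.$$
The blocks $\mathbf A_j$ and $\mathbf P_i$ carry data for its first user. The $Y_k$-part of $\mathbf B_i$ carries data for its user $k$. The last two terms reach the other cell at or below noise level. By (2), user $(i,k)$ sees the following, for suitable block lengths.

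| Block | Exponent | Load |
|---|---|---|
| $\mathbf A_j$ | $1$ | $\alpha_jH(A)/Q$ |
| $\mathbf P_i$ | $1-\alpha_j$ | $1-\alpha$ |
| $\mathbf B_i+t_k\mathbf A_i$ | $\alpha_i$ | $\alpha_i$ |

Lemma 1 applies because $H(A)\le Q$. By (3),
$$d_\downarrow\ge2(1-\alpha)+\alpha\,\frac{H(A)+2H(Y_1)}Q\ge2(1-\alpha)+\alpha\,\frac{3\Lambda+\frac12-o(1)}{2\Lambda+\frac12\log3+o(1)}.$$
The last fraction equals $\frac32-(c_0+o(1))/L$. This is the downlink lower bound of Theorem 1.

*Equal strength.* After rescaling $x^2$ and the outputs of cell 2, we may assume $\kappa_1=\kappa_2=\tau:=\sqrt\kappa$.

Let $U$ be a finitely supported function of two independent data symbols, one for each user. Let $U'$ be an independent copy. Suppose that $U+\tau t_kU'$ determines the data symbol of user $k$. If both base stations send blocks of such symbols along the same direction $\xi$, Lemma 1 gives
$$d_\downarrow\ge\frac{2H(U)}{\max_kH(U+\tau t_kU')}.\tag{10}$$

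*Proof of Theorem 2(b).* Here $\tau=1$. Take $U$ uniform on $\{0,\dots,pq-1\}$. By the Chinese remainder theorem, $U\bmod p$ and $U\bmod q$ are independent and determine $U$. They are the two data symbols. User $k$ reduces $U+t_kU'$ modulo $t_k$. This variable takes at most $pq(q+1)$ values, so (10) gives the claim. ∎

*Proof of Theorem 2(c).* The previous scheme gives more data to user 2 than to user 1. We restore the balance with occasional digits for user 1 alone. Put
$$\gamma=\log(q/p)\le2,\qquad K=\lfloor(\log p)/\gamma\rfloor\ge1.$$

Take independent digits $D_1,D_2,\dots$ in periods consisting of $K$ *long* digits followed by one *short* digit. A long digit is uniform on $\{0,\dots,pq-1\}$ and carries its residue modulo $t_k$ to user $k$. A short digit is uniform on $\{0,\dots,p-1\}$ and belongs to user 1. Let $s_0=1$. Let $s_l=s_{l-1}$ if digit $l$ is long, and $s_l=qs_{l-1}$ if it is short. Over a finite number of periods, put
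$$U=\sum_l\tau^ls_lD_l.$$

Since $\tau$ is transcendental, $U+\tau t_kU'$ determines the coefficient of each power $\tau^l$. After division by $s_{l-1}$, this coefficient is
$$D_l+t_kD'_{l-1}\quad\text{(long)},\qquad\qquad qD_l+t_kD'_{l-1}\quad\text{(short)}.$$
In the first case user $k$ reduces modulo $t_k$. In the second case user 1 reduces modulo $p$, where $q$ is invertible. So both users decode their data.

Let $M$ be the alphabet size of $D'_{l-1}$. The number of values of the coefficient is at most as follows.

| Digit $l$ | Digit $l-1$ | User 1 | User 2 |
|---|---|---|---|
| long | long | $pM(1+1/p)$ | $qM(1+1/p)$ |
| long | short | $5pM$ | $5qM$ |
| short | long | $pM(1+1/p)$ | $M(1+1/p)$ |

The second row uses $q\le4p$. The last entry uses that the coefficient is then $q(D_l+D'_{l-1})$.

Per period, the users receive $\rho_1=(K+1)\log p$ and $\rho_2=K\log q$ bits, and $U$ has entropy $\rho=\rho_1+\rho_2$. By the choice of $K$, we have $0\le\rho_1-\rho_2<\gamma$, so $\rho_k\le\rho/2+1$. By the table, the entropy per period at user $k$ is at most
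$$\rho+\rho_k+K\log(1+1/p)+\log5.$$
The two boundary coefficients become negligible as the number of periods grows. Hence (10) gives
$$d_\downarrow\ge\frac43-\frac89\cdot\frac{1+\log5+K\log(1+1/p)}\rho.$$
Finally, $\rho\ge KL$, and $16\le q\le4p$ implies $K\ge L/(4\gamma)$. This proves (c). ∎

### B. Upper Bounds

In the uplink, the two signals which add up enter the converse with equal weights. In the downlink the weights are $2:1$, and the next lemma shows that this costs more.

**Lemma 5.** *For independent finitely supported $A$ and $Y$,*
$$E(A,Y):=\tfrac32H(A+Y)-H(A)-\tfrac12H(Y)\ \ge\ \frac{5\,\delta(A)}{4c+2}.$$

*Proof.* Write $\varrho=\varrho(A,Y)$ and $u=[Y]_A$. Then $E=\varrho+u/2\ge\varrho$. By Lemma 3(a),
$$\varrho(A,Y^{*2})\le\varrho+u-\tfrac12\sigma(Y).$$
Apply (6) to the pairs $(A,Y^{*2})$ and $(Y,Y)$, and then use (5):
$$c(\varrho+u)\ge\delta(A)+\tfrac12\delta(Y)\ge\tfrac32\delta(A)-\varrho.$$
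Adding $c\varrho\ge\delta(A)$ gives $2cE\ge\frac52\delta(A)-\varrho\ge\frac52\delta(A)-E$. ∎

For the codewords of (2), put
$$B_i=\lfloor2^nx^i\rfloor,\qquad A_i=\lfloor2^{m_i}\kappa_ix^j\rfloor,\qquad a_i=H(A_i).$$
While working in one cell we omit the index $i$. Thus $W_1,W_2$ now denote the two messages of that cell, $B$ is a function of them, and $A$ is independent of them. Put $O_k=B+t_kA$ and $M=Nm_i$. Fano's inequality and Lemma 2(b) give
$$H(W_k\mid O_k)=O(N),\qquad\text{and hence}\qquad H(W_1,W_2\mid B)=O(N).\tag{11}$$

**Proof of the downlink upper bound in Theorem 1.**

*Step 1: separating the upper levels.* Let $T_i=\lfloor B_i/2^{m_i}\rfloor$ be the part of $B_i$ above the interference, and let $b_i=H(W_{i1},W_{i2}\mid T_i)$. The rate of cell $i$ is $(H(T_i)+b_i)/N$.

The vector $A_j$ determines $T_i$ up to an error of size $O(2^{n-m_1-m_2})$ in each coordinate. So $H(T_i)\le a_j+N(n-m_1-m_2)+O(N)$. Define the loss
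$$\ell_i:=\tfrac32Nm_i-a_i-b_i.$$
The sum rate then satisfies
$$NR_\Sigma\le2Nn-\tfrac12N(m_1+m_2)-\ell_1-\ell_2+O(N).\tag{12}$$

*Step 2: the loss is at least a multiple of $\delta(A)$.* Fix a cell and put
$$u_k=H(O_k\mid T,W_k)-a,\qquad f_k=H(B\mid T,W_k),\qquad J=I(W_1;W_2\mid T).$$
Let $u=u_1+u_2$. The quantities $u_k$ and $J$ are nonnegative, and
$$H(W_1\mid T)+H(W_2\mid T)=b+J.$$
By (11), $f_k=b-H(W_k\mid T)+O(N)$. Therefore
$$b=f_1+f_2+J+O(N).\tag{13}$$

Lemma 2(a) gives $H(O_k\mid T)\le M+O(N)$. By (11),
$$H(W_k\mid T)\le I(W_k;O_k\mid T)+O(N)\le M-a-u_k+O(N).$$
Adding over $k$,
$$a+\tfrac12(b+J+u)\le M+O(N).\tag{14}$$
Insert (14) into $\ell=\frac32M-a-b$, and then use (13):
$$\ell+O(N)\ \ge\ \tfrac12a-\tfrac14b+\tfrac34(J+u)\ =\ \tfrac12\sum_k\Big(\tfrac32u_k+\tfrac12(a-f_k)\Big)+\tfrac12J+O(N).$$
The $k$th bracket is the average of $E(t_kA,Y)$, where $Y$ has the conditional law of $B$ given the value of $(T,W_k)$. By Lemma 5,
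$$\ell\ge\frac{5\,\delta(A)}{4c+2}-O(N).\tag{15}$$

*Step 3: $\delta(A)$ is large.* Let $Z=pA'+qA''$, with fresh independent copies of $A$. Then $H(Z)=a+\delta(A)$. Since $Z$ contains both $pA'$ and $qA''$ as summands, Lemma 3(a) gives
$$I(W_2;B+Z\mid T,W_1)\le u_1,\qquad I(W_1;B+Z\mid T,W_2)\le u_2.$$
The second inequality implies $I(W_1;B+Z\mid T)\le J+u_2$. By the chain rule,
$$H(B\mid T)-H(Z)\le H(B+Z\mid T)-H(Z)=I(W_1,W_2;B+Z\mid T)\le u+J.$$
By (11), it follows that $\delta(A)\ge b-a-u-J-O(N)$.

On the other hand, (14) gives
$$b-a=3(a+b)-4\big(a+\tfrac12b\big)\ge\tfrac12M-3\ell+2(J+u)-O(N).$$
Hence $\delta(A)\ge\frac12M-3\ell-O(N)$.

Combining this with (15) yields $\ell\ge5M/(8c+34)-O(N)$. By (12),
$$d_\downarrow\le2-\frac\alpha2-\frac{5\alpha}{8c+34}.$$
Lemma 4 completes the proof of Theorem 1. ∎

For equal strength we need a bound which remains useful when one summand is much smaller than the other.

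**Lemma 6.** *Let $\{t,t'\}=\{p,q\}$, and let $s\ge1$ be an integer. For finitely supported $A$ and $Y$,*
$$[Y]_{tA}\le\frac csH(A)+2^s\Big(1+\frac cs\Big)[Y]_{t'A}.$$

*Proof.* Put $u=[Y]_{t'A}$. Then $H(Y^{*2^s})\le H(A)+2^su$. By telescoping, some $Z=Y^{*2^l}$ with $0\le l<s$ satisfies $\sigma(Z)\le(H(A)+2^su)/s$. By Lemma 3(a) and (6),
$$[Y]_{tA}\le[t'Z]_{tt'A}\le[t'Z]_{tZ}+[tZ]_{tt'A}=\delta(Z)+[Z]_{t'A}\le c\,\sigma(Z)+2^su.\qquad∎$$

**Proof of Theorem 2(d).** Now $M=Nn$. Put
$$u_{ik}=H(B_i+t_kA_i\mid W_{ik})-a_i,\qquad u=\sum_{i,k}u_{ik}.$$
By (11), $NR_{ik}\le M-a_i-u_{ik}+O(N)$. Since $A_i$ determines $B_j$ up to bounded errors, (11) also gives $N(R_{j1}+R_{j2})\le a_i+O(N)$. Adding these inequalities,
$$3NR_\Sigma\le4M-u+O(N).\tag{16}$$

Let $k'=3-k$. By (11) and the independence of the messages,
$$NR_{ik}\le H(B_i+t_kA_i\mid W_{ik'})-a_i+O(N).$$
Apply Lemma 6 with $s=\lceil8c\rceil$ to each conditional law of $B_i$ given $W_{ik'}$, and average. This gives
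$$NR_{ik}\le\tfrac18a_i+2^{s+1}u_{ik'}+O(N).$$
Since $a_i\le M+O(N)$, summing over all four users yields $NR_\Sigma\le\frac12M+2^{s+1}u+O(N)$.

So either $R_\Sigma<n$, or $u\ge2^{-s-2}M-O(N)$. In both cases, using (16) in the second, we obtain $d_\downarrow\le\frac43-2^{-s}/12$. Finally, $s=O(L)$ by Lemma 4. ∎

## VI. On the Difference between the Uplink and the Downlink

Let all links have the same coarse gain. Take direct gains 1, and cross gains 99 and 100 in each cell. The two reciprocal networks are
$$y^i=2^n(x_{i1}+x_{i2}+99x_{j1}+100x_{j2})+z^i,$$
$$y_{i1}=2^n(x^i+99x^j)+z_{i1},\qquad y_{i2}=2^n(x^i+100x^j)+z_{i2}.$$
Here $\kappa=1$, and Lemma 4 gives $c\le272$. By (9) and Theorem 2(b),
$$d_\uparrow\le\frac{1092}{820}<1.33171<1.33188<\frac{2\log9900}{\log999900}\le d_\downarrow.$$

In the uplink, two independent symbols are added in the integers, and their sum needs about half a bit more than either of them. In the downlink, the base station knows both symbols and packs them without waste into an interval of length 9900. The symbol of the other user then widens the interference by only about one percent.

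Under weak interference this saving is not available. At rates near the upper bound, the interference and the symbol of the other user must have comparable size, and both receivers pay for their sum. Lemma 5 measures this cost.

**Remark 1.** The uplink advantage already occurs with three users. Take $\alpha_1=1$ and $\alpha_2=0$ in Theorem 1. Our schemes then leave the second user of cell 2 idle. By Lemma 2(b), the links at noise level may be deleted. For large $q$, a multiple access channel interfering with a point-to-point link therefore has strictly more DoF than its reciprocal.

**Remark 2.** At finite SNR the effect does not need exact rationality. Change each fine gain by at most $2^{-n}$. By Lemma 2(b), each mutual information between a message and an output changes by $O(N)$. Outer coding then shows that both sum capacities change by $O(1)$. So for every $G>0$, each of the inequalities $C_\uparrow-C_\downarrow>G$ and $C_\downarrow-C_\uparrow>G$ holds on a nonempty open set of gains.

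## VII. Conclusions

The multiuser gain of the two-cell Gaussian network depends on the direction of transmission. For a common rational cross ratio with large denominator, the uplink has more GDoF under weak interference. Under the further conditions of Corollary 1, the same fine gains favour the downlink when all links are equally strong. Hence no single formula approximates both sum capacities within $o(\log\mathrm{SNR})$ for all gains.

We have determined the uplink price asymptotically in both regimes. We have not determined the downlink price under weak interference; we only place it between $5/16$ and $c_0$. The interference strengths between the two regimes, where the comparison changes sign, also remain open.

## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* With probability tending to one, $|z'|\le n$ and each $\mathbf V_l$ lies in a typical set of size $2^{(1-\varepsilon)r_lnH(V_l)+o(n)}$. The decoder looks for a tuple of typical blocks whose noiseless output is within $n$ of $y$.

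Fix the true tuple, and a competitor which first differs from it in block $l$. If such a competitor exists, block $l$ has positive load, so $e_l>0$. In the difference of the two noiseless outputs, some entry of $\xi_l$ has a coefficient of magnitude $\Omega(2^{e_ln})$, because the alphabet is fixed and finite. That entry has density $n$. Conditioning on all other entries, the difference is at most $2n$ in magnitude with probability $O(n^22^{-e_ln})$.

There are at most $2^{(1-\varepsilon)e_ln+o(n)}$ such competitors. The union bound finishes the proof. ∎

*Proof of Lemma 2.* For (a), add an independent vector uniform on the unit cube and use the Gaussian maximum entropy bound.

For (b), part (a) gives $H(U\mid y)\le H(U-\lfloor y\rfloor)=O(N)$. The noise $z$ is independent of the messages, so $I(W;y\mid U)\le h(y-U)-h(z)=O(N)$. Now expand $I(W;U,y)$ in both orders. ∎

## Appendix B: Proof of Lemma 4

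The constant $c$ is finite. Indeed, Lemma 3(b) gives $[tX]_{X^{*q}}\le t\,\sigma(X)$ for $t\in\{p,q\}$. Therefore
$$\delta(X)\le H(X^{*q})-H(X)+(p+q)\sigma(X)\le3q\,\sigma(X)\le6q\,\varrho(X,Y).$$

We show that a nearly extremal pair for (6) has nearly constant doubling over many scales. We then expand $p$ and $q$ in a large base.

*Step 1: one doubling.* For independent $U,V$ with $\varrho=\varrho(U,V)$, we claim that
$$\sigma(U+V)\le2\varrho-\frac{\delta(U)-6\varrho}c,\qquad\delta(U+V)\ge\delta(U)-2\varrho.\tag{17}$$
The second inequality holds because
$$\delta(U+V)\ge H(pU+qU')-H(U+V)=\delta(U)-[V]_U.$$

For the first we use the fibring argument of [14]. Take independent copies $U',V'$, and put $P=U+V'$ and $P'=U'+V$. Then
$$2H(U+V)=H(U+V,\,P+P')\ge H(P+P')+H(U+V\mid P,P').$$
Given $(P,P')$, the variables $U$ and $V$ are independent. Denote their conditional laws by $U_P$ and $V_{P'}$. We have
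$$H(U\mid P)=H(V\mid P')=H(U)+H(V)-H(P).$$
Subtracting $H(U)+H(V)$ from the previous inequality and using (6),
$$2\varrho\ge\sigma(U+V)+\mathbb E\,\varrho(U_P,V_{P'})\ge\sigma(U+V)+\frac{\mathbb E\,\delta(U_P)}c.$$
Conditioning reduces entropy, so
$$\mathbb E\,\varrho(U,U_P)\le\sigma(U)+\tfrac12I(U;P)=\sigma(U)+\tfrac12[U]_V\le3\varrho.$$
By (5), $\mathbb E\,\delta(U_P)\ge\delta(U)-6\varrho$. This proves (17).

*Step 2: many doublings.* We may assume $c>17s\,2^{4s}$. Choose $X,Y$ with $\varrho_0:=\varrho(X,Y)>0$ and $\delta(X)\ge(c-1)\varrho_0$, and let $Z=X+Y$. Put $a_0=1$ and $b_0=\delta(X)/\varrho_0$. For $l\ge1$ put
$$a_l=\sigma(Z^{*2^{l-1}})/\varrho_0,\qquad b_l=\delta(Z^{*2^{l-1}})/\varrho_0.$$
By (17),
$$a_{l+1}\le2a_l-\frac{b_l-6a_l}c,\qquad b_{l+1}\ge b_l-2a_l.$$

We claim that for $0\le l\le4s$,
$$a_l\le1+\frac{17\cdot2^l-4l-17}c\le1+\frac1s,\qquad b_l\ge c-1-4l.$$
This is true for $l=0$. If it is true for $l$, then $a_l\le2$. Hence $b_{l+1}\ge c-5-4l$ and $a_{l+1}-1\le2(a_l-1)+(4l+13)/c$, which gives the claim for $l+1$.

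With $\bar\sigma=(1+1/s)\varrho_0$, we have obtained
$$\sigma(Z^{*2^l})\le\bar\sigma\quad(0\le l<4s),\qquad\delta(Z)\ge(c-3)\varrho_0.\tag{18}$$

*Step 3: one digit.* Let $\lambda=2^s$ and $T=Z^{*\lambda^2}$. Let $F$ be either $Z$ or $T$. By (18) and concavity,
$$H(F^{*\lambda^2})-H(F)\le2s\bar\sigma,\qquad[F]_{F^{*\lambda}}\le\frac{H(F^{*\lambda})-H(F^{*\lambda/2})}{\lambda/2}\le\frac{2\bar\sigma}\lambda.$$
For an integer $0\le t\le\lambda$, write $tF$ as a sum of $t$ identical terms, and split $F^{*\lambda^2}$ into $\lambda$ copies of $F^{*\lambda}$. Lemma 3 gives
$$[tF]_{F^{*\lambda^2}}\le t\,[F]_{F^{*\lambda}}\le2\bar\sigma.$$
Taking $F=Z$ and $F=T$ in turn,
$$[tZ]_T\le2\bar\sigma\quad(0\le t\le\lambda),\qquad[\lambda T]_T\le(2s+2)\bar\sigma.\tag{19}$$

*Step 4: all digits.* Let $r=\lfloor L/s\rfloor+1$, so that $p<q<\lambda^r$. With independent copies $T_l$ of $T$, put
$$B=\sum_{l=0}^{r-1}\lambda^lT_l.$$
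Add the terms one at a time. By Lemma 3(a) and (19), each term after the first adds at most $(2s+2)\bar\sigma$ to the entropy. Since $H(T)\le H(Z)+2s\bar\sigma$, we get
$$H(B)\le H(Z)+r(2s+2)\bar\sigma.$$
Expand $p$ and $q$ in base $\lambda$. Lemma 3(b) and (19) show that $[pZ]_B$ and $[qZ]_B$ are each at most $2r\bar\sigma$. Therefore
$$\delta(Z)\le H(B+pZ+qZ')-H(Z)\le r(2s+6)\bar\sigma.$$

Comparing with (18) gives $c\le3+r(2s+6)(1+1/s)$, which proves the stated bound. The two special cases follow by taking $s=1$ and, for large $L$, $s=\lfloor(\log L)/8\rfloor$. ∎
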